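\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[top=1in, bottom=1in, left=1.4in, right=1.4in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\hR}{\widehat{R}}
\newcommand{\hc}{\hat{c}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\FDR}{\textnormal{FDR}}
\newcommand{\BH}{\textnormal{BH}}
\newcommand{\BY}{\textnormal{BY}}
\newcommand{\SU}{\textnormal{SU}}
\newcommand{\dBH}{\textnormal{dBH}}
\newcommand{\dBY}{\textnormal{dBY}}
\newcommand{\dSU}{\textnormal{dSU}}

\title{A rescaling proof of false discovery rate control\\ by conditional calibration}
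\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a simpler proof of Fithian and Lei's theorem that conditional calibration controls the false discovery rate (FDR) in finite samples. We split the FDR contribution of a hypothesis according to the number $r$ of rejections and substitute $t=rs$ in the $r$th integral. The resulting integrand counts the fixed points of a non-increasing map, so it is at most one. The proof covers the theorem in full generality, and it uses no leave-one-out lemma, superuniformity lemma, martingale or telescoping sum. The same calculation shows that the dependence-adjusted Benjamini--Hochberg procedure dominates the ordinary one under conditional positive dependence.
\end{abstract}

\section{Introduction}

The Benjamini--Hochberg (BH) procedure \citep{bh95} can exceed its nominal false discovery rate (FDR) when the $p$-values are dependent, and the general repair of \citet{by01} costs a logarithmic factor in the level. Conditional calibration \citep{fl22} uses knowledge of the dependence to avoid that cost. It tunes one threshold for each hypothesis, collects the hypotheses that pass their thresholds, and prunes this collection at random if it is smaller than anticipated. The main theorem of Fithian and Lei states that the final rejection set controls the FDR.

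This article proves that theorem by a linear change of variables. The one fact behind the calculation is that a non-increasing map cannot have two fixed points. The proof, in Section~\ref{sec:method}, relies on no result from the multiple testing literature. For completeness we also prove Fithian and Lei's companion theorem, which compares the calibrated procedures with their classical counterparts.

\subsection{Multiple testing and FDR contributions}

Let the data $X$ have distribution $P$ in a model $\cP$. For $i\in[m]=\{1,\ldots,m\}$ we are given a null hypothesis $H_i\subseteq\cP$ and a $p$-value $p_i(X)$. The true nulls are indexed by $\cH_0=\{i:\,P\in H_i\}$, there are $m_0$ of them, and the target level is $\alpha\in(0,1)$. For a rejection set $\cR\subseteq[m]$, put $R=|\cR|$ and $V_i=1\{i\in\cR\}$. Then
\begin{equation}\label{eq:fdr}
\FDR=\sum_{i\in\cH_0}\EE\left[\frac{V_i}{R\vee1}\right],
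\end{equation}
where $\vee$ denotes the maximum. The $i$th summand is the {\em FDR contribution} of $H_i$. A subscript $-i$ on a vector removes its $i$th coordinate.

\subsection{Existing proofs}\label{sec:old}

Calibration attaches a weight $w_i(X)\ge0$ to each hypothesis, and it is designed so that $\EE w_i\le\alpha/m$ under $H_i$. Pruning is a weighted BH procedure run on artificial uniform variables $u_1,\ldots,u_m$. The work in any proof is to show that, given $X$, the FDR contribution after pruning is at most $w_i$.

\citet{fl22} do this by a leave-one-out argument, a device that goes back to \citet{by01}; see also \citet{fz06}. They run the pruning a second time with $u_i$ set to zero, and a separate lemma shows that the two runs agree whenever $H_i$ survives. Other proofs of the BH theorem can be adapted to the same purpose, notably the martingale proof of \citet{sts04} and the telescoping proofs of \citet{by01} and \citet{fdr09}. \citet{wang22} gives concise versions of all three approaches.

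A second line of work uses e-values. \citet{jc23} and \citet{lr24} observe that pruning is the e-BH procedure applied to the ratios $mw_i/(\alpha u_i)$; see also \citet{br26}. These ratios are not themselves e-values, so the short proof for e-BH \citep{wr22} does not apply to them directly. One has to invoke a weighted BH theorem \citep{iwr24}, or construct stochastically rounded e-values that give the same rejections, in the manner of \citet{xr23}.

The closest earlier work, and the shortest complete route we know, is that of \citet{br08}. Their Lemma~3.2(i) states that $\EE[1\{U\le cg(U)\}/g(U)]\le c$ when $c>0$, $U$ is superuniform, and $g\ge0$ is non-increasing. Its proof compares the supremum of the set $\{t:\,t\le cg(t)\}$ with the infimum of $g$ on that set. The inequality we need is a special case of theirs, and the insight that monotonicity of the rejection count is enough is also theirs. Splitting a contribution by the value of $R$ is due to \citet{by01}. Our contribution is the substitution and fixed-point count that finish the argument, which we have not found elsewhere.

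\section{FDR control by rescaling}

\subsection{Rescaling: the idea}\label{sec:idea}

Freeze everything except $u_i$, and let $\rho(t)$ be the number of rejections when $u_i=t$. The contribution of $H_i$ is the area under the graph of $1/\rho$, taken over the values of $t$ at which $H_i$ is rejected. The piece of this region on which $\rho=r$ has height $1/r$, and its base lies in $(0,rw_i]$.

Compress that piece horizontally by the factor $r$ and stretch it vertically by the same factor. Its area is unchanged, but it now has height one and its base lies in $(0,w_i]$. A piece that starts further to the left has a larger $r$ and is compressed more, so no two pieces overlap. Their total area is therefore at most $w_i$. Equation~\eqref{eq:key} below expresses this in one line.

\subsection{The three-step method}\label{sec:method}

We recall the method of \citet[Section~2.2]{fl22}. For each $i$ the analyst supplies a threshold $\tau_i(c)=\tau_i(c;X)$ that is non-decreasing in $c\ge0$ with $\tau_i(0)=0$, an estimate $\hR_i(X)\ge1$ of the number of rejections, and a statistic $S_i$ satisfying
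\begin{equation}\label{eq:super}
\PP_P(p_i\le x\mid S_i)\le x\qquad\text{for all }x\in[0,1]\text{ and }P\in H_i.
\end{equation}

\paragraph{Step 1: Calibration.} Call $c$ {\em admissible} for $H_i$ if
\begin{equation}\label{eq:cal}
g_i^*(c\,;S_i)=\sup_{P\in H_i}\EE_P\left[\frac{1\{p_i\le\tau_i(c)\}}{\hR_i}\;\Big|\;S_i\right]\le\frac{\alpha}{m}.
\end{equation}
Choose admissible values $\hc_{i,1}\le\hc_{i,2}\le\cdots$ as functions of $S_i$. Usually the sequence is constant. A non-constant one is useful when there is no largest admissible value.

\paragraph{Step 2: Initial rejection.} Define the candidate set and the weights by
\[
\cR_+=\{i:\;p_i\le\tau_i(\hc_{i,k})\text{ for some }k\},
\qquad
w_i=\frac{1\{i\in\cR_+\}}{\hR_i}.
\]

\paragraph{Step 3: Randomized pruning.} Draw i.i.d.\ uniform variables $u_1,\ldots,u_m$ on $(0,1)$, independently of $X$. Reject $\cR=\{j:\,u_j\le Rw_j\}$, where
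\begin{equation}\label{eq:R}
R=\max\big\{r\in\{0,\ldots,m\}:\;|\{j:\,u_j\le rw_j\}|\ge r\big\}.
\end{equation}

\medskip
This agrees with the notation $R=|\cR|$: we have $|\cR|\ge R$ by definition, and then $r=|\cR|$ also qualifies in \eqref{eq:R}. If $\hR_j\le|\cR_+|$ for every $j\in\cR_+$, Step~3 returns $\cR_+$ whatever $u$ is. Fithian and Lei skip the step in that case, which gives the same procedure.

\begin{theorem}[FDR control; \citealp{fl22}]\label{thm:main}
Suppose that \eqref{eq:super} holds and that every $\hc_{i,k}$ is almost surely admissible. Then Steps 1--3 give $\FDR\le\alpha m_0/m$ for every $P\in\cP$.
\end{theorem}

\begin{proof}
Fix $i\in\cH_0$ and condition on $X$ and $u_{-i}$. For $t>0$ let $\rho(t)$ be the value of \eqref{eq:R} at $u_i=t$. Raising $t$ can only shrink the sets in \eqref{eq:R}, so $\rho$ is non-increasing. For $H_i$ to be one of exactly $r$ rejections we need $u_i\le rw_i$ and $\rho(u_i)=r$. Substituting $t=rs$,
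\begin{equation}\label{eq:key}
\EE\left[\frac{V_i}{R\vee1}\,\Big|\,X,u_{-i}\right]
\le\sum_{r=1}^m\frac1r\int_0^{rw_i}\!1\{\rho(t)=r\}\,dt
=\int_0^{w_i}\sum_{r=1}^m1\{\rho(rs)=r\}\,ds
\le w_i,
\end{equation}
because the non-increasing map $r\mapsto\rho(rs)$ has at most one fixed point. By monotone convergence, and then by conditioning on $S_i$ and using \eqref{eq:cal},
\begin{equation}\label{eq:mean}
\EE w_i=\lim_{k\to\infty}\EE\left[\frac{1\{p_i\le\tau_i(\hc_{i,k})\}}{\hR_i}\right]\le\frac{\alpha}{m}.
\end{equation}
Thus each of the $m_0$ terms in \eqref{eq:fdr} is at most $\alpha/m$.
\end{proof}

Two features of the proof are worth recording.

\begin{remark}\label{rem:budget}
The statistical model enters only through \eqref{eq:mean}. Assumption \eqref{eq:super} serves only to make $c=0$ admissible, so that Step~1 can be carried out. If the bound $\alpha/m$ in \eqref{eq:cal} is replaced by $\kappa_i(S_i)$, then \eqref{eq:mean} becomes $\EE w_i\le\EE\kappa_i(S_i)$. This gives $\FDR\le\sum_{i\in\cH_0}\EE\kappa_i(S_i)$, the version that Fithian and Lei use for their adaptive extensions.
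\end{remark}

\begin{remark}\label{rem:general}
The last two steps of \eqref{eq:key} apply to any non-increasing $\rho:(0,1)\to[m]$, extended by zero on $[1,\infty)$. They show that
\begin{equation}\label{eq:general}
\int_0^1\frac{1\{t\le w\rho(t)\}}{\rho(t)}\,dt\le w\qquad\text{for every }w\ge0.
\end{equation}
This is the case of Blanchard and Roquain's lemma in which $U$ is uniform and $g$ is a rejection count.
\end{remark}

\subsection{The dependence-adjusted step-up procedures}\label{sec:dbh}

Let $\Delta_c(r)=c\beta(r)/m$, where $\beta$ is non-decreasing and $\beta(0)=0$. The step-up procedure $\SU_\Delta(c)$ rejects the $R^{(c)}$ hypotheses in $\cR^{(c)}$, where
\[
R^{(c)}=\max\big\{r:\;|\{j:\,p_j\le\Delta_c(r)\}|\ge r\big\},
\qquad
\cR^{(c)}=\big\{j:\,p_j\le\Delta_c(R^{(c)})\big\}.
\]
The choice $\beta(r)=r$ gives $\BH(c)$. The Benjamini--Yekutieli procedure $\BY(\alpha)$ is $\BH(\alpha/L_m)$, with $L_m=\sum_{k=1}^m1/k$.

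To adjust such a procedure for dependence, fix $\gamma>0$ and run Steps 1--3 with
\[
\tau_i(c)=\Delta_c(R^{(c)}),\qquad\hR_i=|\cR^{(\gamma\alpha)}\cup\{i\}|.
\]
Taking $\gamma=1$ defines $\dSU_\Delta(\alpha)$. When $\beta(r)=r$, the choices $\gamma=1$ and $\gamma=1/L_m$ define $\dBH_1(\alpha)$ and $\dBY(\alpha)$.

Calibration is {\em maximal} if $\hc_{i,k}$ equals the largest admissible value when there is one, and otherwise increases to the supremum of the admissible values. A procedure is {\em safe} if almost surely $\hR_i\le|\cR_+|$ for all $i\in\cR_+$, so that nothing is pruned. A set is {\em increasing} if it is closed under raising coordinates. Finally, the $p$-values are {\em conditionally positive regression dependent on a subset} (CPRDS) if $\PP(p_{-i}\in A\mid p_i,S_i)$ is non-decreasing in $p_i$ for each $i\in\cH_0$ and each increasing Borel set $A$.

\begin{theorem}[\citealp{fl22}]\label{thm:safe}
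Under \eqref{eq:super} and maximal calibration, the following hold.
\begin{enumerate}
\item For independent $p$-values that are uniform under their nulls, and $S_i=p_{-i}$, the procedures $\dBH_1(\alpha)$ and $\BH(\alpha)$ coincide.
\item If CPRDS holds for every $P\in\cP$, then $\dBH_1(\alpha)$ is safe and makes every rejection that $\BH(\alpha)$ makes.
\item Under any dependence, $\dBY(\alpha)$ is safe and makes every rejection that $\BY(\alpha)$ makes.
\item Let $\beta(r)=\sum_{k=1}^rk\,\nu(\{k\})$ for a probability measure $\nu$ on $[m]$. Under any dependence, $\dSU_\Delta(\alpha)$ is safe and makes every rejection that $\SU_\Delta(\alpha)$ makes.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:proofs}. Claim~2 follows from \eqref{eq:general} by the standard quantile coupling, in place of the original telescoping sum. For the other claims we follow known arguments and claim no novelty.

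\section{Examples}\label{sec:examples}

The middle equality in \eqref{eq:key} does not require monotonicity. Writing $w$ for $w_i$, it expresses the sum as the total length of the rescaled bases
\[
I_r=\{s\in(0,w]:\;\rho(rs)=r\},\qquad r\in[m].
\]
Gaps between these sets reduce the contribution, and overlaps increase it. We illustrate this with $0<w<1/m$, so that every integral in \eqref{eq:key} stays inside $(0,1)$.

\begin{example}[A constant count]
If $\rho\equiv k\in[m]$, then $I_k=(0,w]$ and the other bases are empty. The contribution is exactly $w$.
\end{example}

\begin{example}[A decreasing count]\label{ex:common}
Take $m=3$ and weights $(1,w,w/3)$, and give $u_1,u_2,u_3$ a common value $t$. Then \eqref{eq:R} equals $3$ on $(0,w]$, $2$ on $(w,2w]$, and $1$ on $(2w,1)$. For the second hypothesis, $I_3=(0,w/3]$, $I_2=(w/2,w]$, and $I_1$ is empty. The gap has length $w/6$, and the contribution is $5w/6$.
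\end{example}

\begin{example}[An increasing count]
If $\rho(t)=\lceil t/w\rceil$ on $(0,mw]$, then $I_r=(w-w/r,\,w]$. These intervals are nested, and their lengths add up to $wL_m$. This is the logarithmic factor of \citet{by01}.
\end{example}

\section{Discussion}

We have derived FDR control for conditional calibration from the definition of the procedure in two displays. The second, \eqref{eq:mean}, unpacks the calibration constraint exactly as in the original proof. The simplification lies in the first.

\subsection{Comparison with earlier proofs}

Each route in Section~\ref{sec:old} bounds the contribution by introducing an auxiliary object and proving an intermediate claim about it. Table~\ref{tab:compare} lists these in our notation, with $D=\{t\in(0,1):\,t\le w_i\rho(t)\}$.

\begin{table}[ht]
\centering
\small
\begin{tabular}{lll}
\toprule
Route & Auxiliary object & Intermediate claim\\
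\midrule
Leave-one-out & a second run with $u_i=0$ & the runs agree if $i\in\cR$\\
Martingale & a backward filtration and process & optional stopping applies at $R$\\
Telescoping & $\PP(R\ge r\mid u_i\le rw_i,\,X)$ & differences bound the summands\\
Rounding & rounded e-values & e-BH on them reproduces $\cR$\\
Blanchard--Roquain & $t^*=\sup D$ and $r_*=\inf_D\rho$ & $t^*\le w_ir_*$\\
\bottomrule
\end{tabular}
\caption{Constructions used by earlier routes and not needed in \eqref{eq:key}.}
\label{tab:compare}
\end{table}

The calculation \eqref{eq:key} has no such intermediate stage. It writes down the contribution, changes variables, and bounds the integrand pointwise. It never locates the boundary of the rejection region or determines the number of rejections there. The leave-one-out and Blanchard--Roquain arguments are already short, so the saving is one construction and one claim, and only a few lines of text. The earlier arguments keep some advantages outside the present theorem: leave-one-out gives the exact FDR of BH under independence, and Blanchard and Roquain's lemma allows real-valued $g$.

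\subsection{Extension: other pruning rules}

\citet{jc23} also prune with a single uniform variable, $u_1=\cdots=u_m$, which corresponds to the U-eBH procedure of \citet{xr23}. Example~\ref{ex:common} shows that the number of rejections can then vary over the rejection region of $H_i$, so the leave-one-out invariance fails. The proof of Theorem~\ref{thm:main} still applies: condition on $X$ alone, and let $\rho(t)$ be the value of \eqref{eq:R} at $u=(t,\ldots,t)$.

The proof likewise covers any pruning rule for which $|\cR|$ is non-increasing in each $u_j$ and $u_j\le|\cR|w_j$ for all $j\in\cR$. These are the monotonicity and self-consistency conditions of \citet{br08}. All of these known guarantees therefore follow from the single calculation \eqref{eq:key}.

\appendix

\section{Proofs}\label{app:proofs}

The function $g_i^*$ is evaluated at the observed $S_i$ even when $H_i$ is false. We therefore read the conditional assumptions of Theorem~\ref{thm:safe} as properties of the conditional distributions used to define $g_i^*$.

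\begin{proof}[Proof of Theorem~\ref{thm:safe}]
Write $\cB=\cR^{(\gamma\alpha)}$ for the baseline rejection set, and put $a=\alpha/m$. Suppose that $\gamma\alpha$ is admissible for every $i$. By maximality, $\hc_{i,k}\ge\gamma\alpha$ for large $k$, so $\cB\subseteq\cR_+$. Then $\hR_i=|\cB\cup\{i\}|\le|\cR_+|$ for each $i\in\cR_+$. Hence the procedure is safe and $\cR=\cR_+\supseteq\cB$.

To check admissibility, fix $i$ and $P\in H_i$, and work conditionally on $S_i$ from now on. If $p_i\le\tau_i(\gamma\alpha)$, then $i\in\cB$ and $\hR_i=R^{(\gamma\alpha)}$. It is therefore enough to show that
\begin{equation}\label{eq:goal}
\EE\left[\frac{1\{p_i\le\Delta_{\gamma\alpha}(\hR_i)\}}{\hR_i}\right]\le a.
\end{equation}
Let $Q$ be the quantile function of $p_i$. By \eqref{eq:super}, $t\le\PP(p_i\le Q(t))\le Q(t)$ for $t\in(0,1)$.

\medskip\noindent{\bf\em Claim 2.} Here $\Delta_{\gamma\alpha}(r)=ar$. Raising a $p$-value can only shrink $\cB$, so $\hR_i$ is non-increasing in each $p$-value. Let $A_{r,x}$ be the set of values of $p_{-i}$ for which $\hR_i\le r$ when $p_i=x$. This set is increasing, and it grows with $x$. Put $G_r(x)=\PP(\hR_i\le r\mid p_i=x)$. For $x\le x'$, CPRDS gives
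\[
G_r(x)=\PP(p_{-i}\in A_{r,x}\mid p_i=x)\le\PP(p_{-i}\in A_{r,x}\mid p_i=x')\le G_r(x').
\]
Hence, for each $v\in(0,1)$, the conditional quantile
\[
\rho_v(t)=\min\{r\in[m]:\;G_r(Q(t))\ge v\}
\]
is non-increasing in $t$. When $(t,v)$ is uniform on the unit square, $(Q(t),\rho_v(t))$ has the law of $(p_i,\hR_i)$. By $Q(t)\ge t$ and \eqref{eq:general}, the left side of \eqref{eq:goal} is
\[
\int_0^1\!\!\int_0^1\frac{1\{Q(t)\le a\rho_v(t)\}}{\rho_v(t)}\,dt\,dv
\le\int_0^1\!\!\int_0^1\frac{1\{t\le a\rho_v(t)\}}{\rho_v(t)}\,dt\,dv\le a.
\]

\medskip\noindent{\bf\em Claim 1.} With $S_i=p_{-i}$, the probability in the CPRDS condition does not depend on $p_i$. So $\alpha$ is admissible by the proof of Claim~2. Following \citet{fl22}, we show that no $c>\alpha$ is admissible. Let $K\in[m]$ be the number of $\BH(\alpha)$ rejections when $p_i=0$, which is a function of $S_i$. Then $\hR_i\le K$ for every value of $p_i$, and $K-1$ of the other $p$-values are at most $\alpha K/m$. If $p_i\le cK/m$, it follows that $R^{(c)}\ge K$ and so $p_i\le\tau_i(c)$. Since $p_i$ is uniform given $S_i$,
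\[
g_i^*(c\,;S_i)\ge\frac{\min\{cK/m,\,1\}}{K}\ge\frac{\min\{c,1\}}{m}>a.
\]
Thus $\hc_{i,k}=\alpha$ for all $i$ and $k$, and $\cR=\cR_+=\cB$.

\medskip\noindent{\bf\em Claim 4.} This is the shape function bound of \citet{br08}, in the pointwise form that \citet{wang22} uses for the BY procedure. Here $\Delta_{\gamma\alpha}(r)=a\beta(r)$, so the integrand in \eqref{eq:goal} is at most $\psi(p_i)$, where
\[
\psi(x)=\max_{r\in[m]}\frac{1\{x\le a\beta(r)\}}{r}.
\]
The function $\psi$ is non-increasing and vanishes beyond $a\beta(m)$. It equals $1/r$ on the interval $(a\beta(r-1),a\beta(r)]$, whose length is $ar\,\nu(\{r\})$. Therefore
\[
\EE\psi(p_i)=\int_0^1\psi(Q(t))\,dt\le\int_0^\infty\psi(t)\,dt=a\sum_{r=1}^m\nu(\{r\})=a.
\]

\medskip\noindent{\bf\em Claim 3.} Here $\Delta_{\gamma\alpha}(r)=ar/L_m$. So \eqref{eq:goal} is the inequality proved in Claim~4, with $\nu(\{k\})=1/(kL_m)$.
\end{proof}

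\end{document}
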